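\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\SPR}{\mathit{SPR}}
\newcommand{\cc}{\sqsubseteq_{cc}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\AND}{\mathsf{and}}
\newcommand{\OR}{\mathsf{or}}

\title{The Existence of Optimal Supervisors for Similarity Control\\ with Required Events Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the similarity control problem with required events, correctness is defined by covariant-contravariant simulation, but permissiveness has been measured by ordinary simulation. We ask whether some solution is \emph{optimal}, meaning that its supervised system is greatest in the preorder that defines correctness. If no event is required, all events are required, or no event is controllable, then every solvable finite instance has a finite optimal supervisor. For every other classification of the events, the existence of a finite optimal supervisor is undecidable, and so is the existence of an optimal supervisor of any cardinality. Two events and one fixed finite specification suffice. For solvable finite instances with an acyclic plant a finite optimal supervisor exists, but its size has no elementary bound.
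\end{abstract}

\section{Introduction}

A basic fact of the supervisory control theory of Ramadge and Wonham \cite{RW} is that the union of all solutions of a control problem is again a solution. Hence there is a best supervisor, and it can be taken finite when the plant and the specification are finite.

For nondeterministic systems, languages are replaced by behavioral relations. Bisimilarity control \cite{Takai19,ZKJ} asks for a supervised system bisimilar to the specification. Similarity control asks only that it be simulated by the specification. Takai \cite{Takai21} constructed a supervisor for the latter problem whose supervised system simulates that of every other solution; see \cite{More} for infinite systems.

Wang, Zhu, van Glabbeek, Zhang and Li \cite{Req} recently introduced a problem between these two. Certain events are declared \emph{required}, and the supervised system must be below the specification in the covariant-contravariant simulation preorder $\cc$, which matches required events in both directions. They decide solvability in exponential time and construct a finite maximally permissive supervisor. Two preorders are involved in this result: $\cc$ says which supervisors are correct, whereas ordinary simulation says which of them are more permissive.

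The second preorder overlooks differences that the first was introduced to detect. Suppose that a check-out machine can refund a cancelled purchase in cash or by voucher, and that it must never offer both. In process notation, the plant and the specification are
\[
G=\mathit{cancel}.(\mathit{cash}+\mathit{voucher}),\qquad
R=\mathit{cancel}.\mathit{cash}+\mathit{cancel}.\mathit{voucher}.
\]
Only $\mathit{cancel}$ is required, and the two refunds are controllable. Using $R$ as the supervisor reproduces $R$ up to bisimilarity. The maximally permissive supervisor of \cite{Req} instead produces
\[
\mathit{cancel}.\mathit{cash}+\mathit{cancel}.\mathit{voucher}+\mathit{cancel}.\mathbf 0,
\]
which may leave the customer with no refund. These two supervised systems simulate each other, but the second is strictly smaller in $\cc$. An immediate deadlock of this kind can be pruned, as in \cite{Takai21}. The general question is whether a solution can be made best with respect to $\cc$ itself. We call such a solution \emph{optimal}.

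One might expect a positive answer. The supervisor observes every event, solutions are closed under unions, and the answer is positive for both similarity and bisimilarity control. We prove the following results for finite plants and specifications.

(1) Assume that some but not all events are required and that some event is controllable. Then there is a fixed specification for which the existence of a finite optimal supervisor is $\Sigma^0_1$-complete, and the size of such a supervisor has no computable bound. For all other classifications of the events, the supervisor of \cite{Req} is optimal whenever the problem is solvable.

(2) Under the same assumption, there are instances that have a countable optimal supervisor although every finite solution can be strictly improved. There are also solvable instances with no optimal supervisor of any cardinality, and it is undecidable whether this occurs.

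(3) A solvable instance has a finite optimal supervisor if the plant is deterministic or acyclic, or if the specification is deterministic on required events. For acyclic plants over five events, the least number of states can be non-elementary.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} states the problem and treats the cases in (3). Section \ref{sec:coding} shows how a plant can read data stored in the branching of a supervisor. Section \ref{sec:undec} uses this to make every optimal supervisor contain the run of a Turing machine. Related problems are compared in Section \ref{sec:relations}, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{Req}. The finite event set $\Sigma$ is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$, and $\Sigma_r\subseteq\Sigma$ is the set of required events. An automaton has a set of states of any cardinality, $\Sigma$-labeled transitions and a nonempty set of initial states. It is \emph{deterministic} if it has one initial state and at most one $\sigma$-successor for each state and event $\sigma$.

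\textbf{Convention:} The plant $G$, supervisor $S$ and specification $R$ have state sets $X,Y,Z$ and initial state sets $X_0,Y_0,Z_0$. States are often given in process notation: $\mathbf 0$ has no transitions, $\sigma.p$ has one $\sigma$-transition to $p$, and a sum has the transitions of all its summands. We abbreviate $\sigma.\mathbf 0$ to $\sigma$. A state also denotes the automaton that starts in it.

The \emph{supervised system} $S\|G$ has the states $y\|x$ with $y\in Y$ and $x\in X$. Such a state is initial if $y$ and $x$ are, and $y\|x\xrightarrow{\sigma}y'\|x'$ iff $y\xrightarrow{\sigma}y'$ and $x\xrightarrow{\sigma}x'$. The supervisor is \emph{admissible} if, at each reachable $y\|x$, every uncontrollable event enabled by $x$ is enabled by $y$.

\begin{definition}
Let $\preceq$ be the largest relation on states such that $p\preceq q$ implies:

(forward) if $p\xrightarrow{\sigma}p'$, then $q\xrightarrow{\sigma}q'$ for some $q'$ with $p'\preceq q'$;

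(backward) if $\sigma\in\Sigma_r$ and $q\xrightarrow{\sigma}q'$, then $p\xrightarrow{\sigma}p'$ for some $p'$ with $p'\preceq q'$.

\noindent For automata, $P\cc Q$ means that each initial state of $P$ is $\preceq$-below some initial state of $Q$. A \emph{solution} for $(G,R)$ is an admissible $S$ with $S\|G\cc R$. The class of solutions is $\SPR(G,R)$, and $(G,R)$ is \emph{solvable} if this class is nonempty.
\end{definition}

Both $\preceq$ and $\cc$ are preorders. Omitting (backward) gives the simulation preorder $\sqsubseteq$. Imposing it for all events gives bisimilarity of states, written $\simeq$.

For a solution $S$, a state $y\in Y$ and a set $W\subseteq X\times Z$, put
\begin{align*}
\theta_y&=\{(x,z): y\|x\text{ is reachable and }y\|x\preceq z\},\\
W^\sigma&=\{(x',z'): x\xrightarrow{\sigma}x'\text{ and }z\xrightarrow{\sigma}z'\text{ for some }(x,z)\in W\}.
\end{align*}
The following statement collects Lemma 3 (with its proof), Lemma 4, Proposition 1, Corollary 2 and Theorem 2 of \cite{Req}. It is needed only for our positive results.

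\begin{theorem}[\cite{Req}]\label{th:known}
Let $(G,R)$ be solvable. There is a family $E^\uparrow$ of subsets of $X\times Z$, closed under subsets and containing every $\theta_y$ of every solution, with the following property. Let $\mathcal A$ have state set $E^\uparrow$. Let its initial states be those $W\subseteq X_0\times Z_0$ in which every element of $X_0$ occurs. Let $W\xrightarrow{\sigma}W'$ iff $\emptyset\neq W'\subseteq W^\sigma$ and
\begin{equation}\label{eq:match}
(x,z)\in W\text{ and }x\xrightarrow{\sigma}x'\quad\text{imply}\quad z\xrightarrow{\sigma}z'\text{ and }(x',z')\in W'\text{ for some }z'.
\end{equation}
Then $\mathcal A$ is a solution, $W\|x\preceq z$ whenever $(x,z)\in W\in E^\uparrow$, and $S\|G\sqsubseteq\mathcal A\|G$ for every solution $S$.
\end{theorem}

\section{The Optimal Supervisor Problem}\label{sec:problem}

\begin{definition}
A solution $S^*$ is \emph{optimal} if $S\|G\cc S^*\|G$ for every solution $S$. A solution $S'$ \emph{improves} a solution $S$ if $S\|G\cc S'\|G$ but not conversely.
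\end{definition}

\textbf{Problem Formulation} Given finite $G$ and $R$, decide whether $\SPR(G,R)$ contains a finite optimal supervisor, and whether it contains an optimal supervisor at all.

An optimal supervisor is in particular maximally permissive in the sense of \cite{Req}. The second clause below shows what is gained: checking this one supervisor against a further specification certifies all solutions at once.

\begin{observation}\label{obs}
(1) The disjoint union of a nonempty set of solutions is a solution, and its supervised system is $\cc$-above that of each member.

(2) A solution $S^*$ is optimal iff $\SPR(G,R)\subseteq\SPR(G,R')$ for every automaton $R'$ with $S^*\in\SPR(G,R')$.
\end{observation}

\begin{proof}
Admissibility and $\cc$ are checked separately from each initial state, which gives (1). For (2), use transitivity in one direction and $R'=S^*\|G$ in the other.
\end{proof}

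We first collect the cases in which the answer is always positive.

\begin{theorem}\label{th:positive}
Let $G$ and $R$ be finite and $(G,R)$ solvable.

(1) $\mathcal A$ is optimal if $\Sigma_c=\emptyset$, or $\Sigma_r=\Sigma$, or each state of $R$ has at most one $\sigma$-successor for each $\sigma\in\Sigma_r$. The last case includes $\Sigma_r=\emptyset$.

(2) If $G$ is deterministic, some optimal supervisor has at most $|X||Z|$ states.

(3) If $G$ is acyclic, some optimal supervisor is finite.
\end{theorem}

\begin{proof}
(1) If $\Sigma_c=\emptyset$, then $y\|x\simeq x$ for every reachable state under any admissible supervisor, so all solutions are optimal. For the other cases, let $S$ be a solution, $y_0\in Y_0$ and $x_0\in X_0$. The set $W_0=\theta_{y_0}\cap(X_0\times Z_0)$ is initial in $\mathcal A$ and contains a pair $(x_0,z_0)$. If $\Sigma_r=\Sigma$, then $y_0\|x_0\simeq z_0\simeq W_0\|x_0$, as needed.

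In the last case, relate $y\|x$ to $W\|x$ whenever $W\subseteq\theta_y$ and $(x,z)\in W$ for some $z$. Suppose $y\|x\xrightarrow{\sigma}y'\|x'$. The set $W'=\theta_{y'}\cap W^\sigma$ satisfies \eqref{eq:match}, so $x'$ occurs in it and $W\xrightarrow{\sigma}W'$. This proves (forward). Now suppose $W\|x\xrightarrow{\sigma}W''\|x'$ with $\sigma\in\Sigma_r$. By \eqref{eq:match}, $z$ enables $\sigma$, and hence $y\xrightarrow{\sigma}y'$ for some $y'$. Define $W'$ as before. The hypothesis on $R$ and \eqref{eq:match} force $W'=W^\sigma=W''$, which proves (backward).

(2) Let $S^*$ be the restriction of $G\|R$ to the pairs $(x,z)$ that lie in some $\theta_y$ of some solution. As $G$ is deterministic, the reachable states of $S^*\|G$ have the form $(x,z)\|x$. Let $(x,z)\in\theta_y$. Each transition of $y\|x$, and each required transition of $z$, can be completed to $y\|x\xrightarrow{\sigma}y'\|x'$ and $z\xrightarrow{\sigma}z'$ with $(x',z')\in\theta_{y'}$. By coinduction, $y\|x\preceq(x,z)\|x\preceq z$. The first inequality shows that $S^*$ is admissible and dominates every solution. The second gives $S^*\|G\cc R$.

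(3) Let $d$ be the greatest length of a path in $G$. Unfold a solution into a forest, cut it at depth $d$, and identify bisimilar states. This preserves admissibility and, up to bisimilarity, the supervised system. There are only finitely many bisimilarity classes of depth at most $d$. Thus only finitely many supervisors arise, all finite, and their union is optimal by Observation \ref{obs}.
\end{proof}

The supervisor $\mathcal A$ has at most $2^{|X||Z|}$ states. No elementary bound holds in case (3).

\begin{proposition}\label{prop:tower}
Let $\Sigma=\{r,a_1,a_2,a_3,a_4\}$, with $\Sigma_r=\{r\}$ and all $a_i$ controllable. Put $f(0)=2$ and $f(n+1)=2^{f(n)}-1$. For each $n$ there is a solvable pair of acyclic automata, with $n+4$ states each, whose optimal supervisors all have at least $f(n)$ states.
\end{proposition}

\begin{proof}
Take the plant $x_n$ and the specification $z_n$, where
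\[
x_0=r.(a_1+a_3)+r.(a_2+a_4),\quad z_0=r.(a_1+a_2)+r.(a_3+a_4),\quad x_{n+1}=r.x_n,\quad z_{n+1}=r.z_n.
\]
Let $U_0=\{r.(a_1+a_4),\ r.(a_2+a_3)\}$ and $U_{n+1}=\{\sum_{u\in A}r.u:\emptyset\neq A\subseteq U_n\}$. By induction, $U_n$ consists of $f(n)$ solutions. It suffices to show that if $y\|x_n\preceq z_n$, then $u\|x_n\preceq y\|x_n$ for at most one $u\in U_n$.

For $n=0$, the state $y\|x_0$ has an $r$-successor, and by the form of $x_0$ and $z_0$ this successor enables at most one event. If both members of $U_0$ were dominated, (backward) would make it enable one of $a_1,a_4$ and also one of $a_2,a_3$.

For $n+1$, suppose that the members given by $A$ and $A'$ are both dominated, and let $u\in A$. By (forward), $u\|x_n\preceq y'\|x_n\preceq z_n$ for some $r$-successor $y'$ of $y$. By (backward), $u'\|x_n\preceq y'\|x_n$ for some $u'\in A'$. The induction hypothesis gives $u=u'$. So $A\subseteq A'$, and $A=A'$ by symmetry.
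\end{proof}

For instance, a plant and a specification with eight states each can need $2^{127}-1$ supervisor states. A given finite candidate can nevertheless be checked, by the standard technique of turning a process constraint into a modal formula (cf.\ \cite{Benes,LX}).

\begin{proposition}\label{prop:verify}
For finite $G$, $R$ and $S^*$, it is decidable whether $S^*$ is an optimal solution.
\end{proposition}

\begin{proof}
Let $P$ be a finite automaton with initial states $P_0$. For $x\in X$ and states $p$ of $P$, take the greatest solution of
\begin{align*}
\xi_{x,p}&=\bigwedge_{x\xrightarrow{\sigma}x'}[\sigma]\bigvee_{p\xrightarrow{\sigma}p'}\xi_{x',p'}\ \wedge\bigwedge_{\sigma\in\Sigma_r,\ p\xrightarrow{\sigma}p'}\langle\sigma\rangle\bigvee_{x\xrightarrow{\sigma}x'}\xi_{x',p'},\\
\zeta_x&=\bigwedge_{x\xrightarrow{\sigma}x'}[\sigma]\zeta_{x'}\ \wedge\bigwedge_{\sigma\in\Sigma_{uc},\ x\xrightarrow{\sigma}}\langle\sigma\rangle\mathit{true}.
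\end{align*}
A state $y$ satisfies $\xi_{x,p}$ iff $y\|x\preceq p$, and it satisfies $\zeta_x$ iff it is admissible for $x$. Hence $S\in\SPR(G,P)$ iff all initial states of $S$ satisfy $\varphi_P=\bigwedge_{x\in X_0}(\zeta_x\wedge\bigvee_{p\in P_0}\xi_{x,p})$. So $S^*$ is an optimal solution iff its initial states satisfy $\varphi_R$ and the formula $\varphi_R\rightarrow\varphi_{S^*\|G}$ is valid. Validity in the modal $\mu$-calculus is decidable \cite{SE}.
\end{proof}

\section{Storing Data in Supervisors}\label{sec:coding}

Call the events \emph{mixed} if $\emptyset\neq\Sigma_r\neq\Sigma$ and $\Sigma_c\neq\emptyset$. Equivalently, there are $r\in\Sigma_r$ and $a\notin\Sigma_r$ of which at least one is controllable. From here on the events are assumed to be mixed unless stated otherwise. We fix such $r$ and $a$, and our constructions use no other events.

An optimal supervisor permits every trace that any solution permits. So it cannot record data by choosing which traces to allow, and must use its branching instead. This section shows that the following problem about labeled graphs can be expressed in that way.

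\begin{definition}
A \emph{structure} is a directed graph with a nonempty set of roots, in which each node $k$ has a label $\lambda(k)$ and at least one successor. Fix a finite set $\Delta$ with $|\Delta|\geq2$. A \emph{text} is a structure labeled by elements of $\Delta$. A \emph{view} is a structure labeled by subsets of $\Delta$. A \emph{reader} is a finite structure with one root, in which each node $h$ is labeled by a function $\delta\mapsto h(\delta)$ from $\Delta$ to subsets of $\Delta$.

For a text $K$ and a reader $H$, the view $K\otimes H$ has the nodes $(k,h)$, with label $h(\lambda(k))$. Its roots are the pairs of roots, and $(k,h)\to(k',h')$ iff $k\to k'$ and $h\to h'$.

Let $\leq$ be the largest relation on nodes of views such that $u\leq v$ implies $\lambda(u)\subseteq\lambda(v)$ and

(forth) each successor of $u$ is $\leq$ some successor of $v$;

(back) each successor of $v$ is $\geq$ some successor of $u$.

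\noindent Write $u\equiv v$ if $u\leq v\leq u$. One view is $\leq$ another if each of its roots is $\leq$ a root of the other. The view $\top$ has one node, with label $\Delta$ and a loop.
\end{definition}

Clearly $\leq$ is a preorder with greatest element $\top$. Given $H$, the problem is to choose $K$ so that $K\otimes H$ is greatest.

Our first tool represents subsets of a set $V=\{1,\dots,m\}$ by states. If $a$ is controllable, put $\mathit{on}=a$, $\mathit{off}=\mathbf 0$ and $w=a$. Otherwise put $\mathit{on}=a+a.r$, $\mathit{off}=a$ and $w=ar$. For $A\subseteq V$, the \emph{panel} $[A]$ is
\[
[A]=a.(r.b_1+a.(r.b_2+\cdots+a.r.b_m)\cdots),
\]
where $b_v=\mathit{on}$ if $v\in A$ and $b_v=\mathit{off}$ otherwise. Panels do not initially enable $r$. For any state $y$, let $\lit(y)$ be the set of $v\in V$ such that $y$ can perform the trace $a^vrw$. Call $y$ \emph{intact} if every state reached from it by $a^v$, with $v\in V$, enables $r$.

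\begin{lemma}\label{lem:panel}
(1) $[A]\|[B]\simeq[A\cap B]$, and $[A]$ is admissible for $[B]$.

(2) $y\|[B]\preceq[C]$ iff $y$ is intact and $\lit(y)\cap B\subseteq C$. In particular, $[A]\preceq[C]$ iff $A\subseteq C$.
\end{lemma}

\begin{proof}
(1) We have $\mathit{on}\|\mathit{on}\simeq\mathit{on}$, and the other three products are bisimilar to $\mathit{off}$. The only event ever disabled is the last event of $w$, which is controllable.

(2) For $b,c\in\{\mathit{on},\mathit{off}\}$, the inequality $y'\|b\preceq c$ fails exactly when $b=\mathit{on}$, $c=\mathit{off}$ and $y'$ can perform $w$. Before the states $b_v$ a panel is deterministic, so all matching transitions are forced. There, (backward) amounts to intactness. For the last assertion take $y=[A]$ and $B=V$.
\end{proof}

We now choose $V$. Regard $V_0=\{0,1\}\times\Delta$ as a grid with two rows and $|\Delta|$ columns, and put
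\[
Q_\delta=\{(1,\delta)\}\cup\{(0,\varepsilon):\varepsilon\neq\delta\},\qquad \overline Q_\delta=V_0\setminus Q_\delta .
\]
Each $Q_\delta$ meets every column, and each $\overline Q_\varepsilon$ meets both rows. Moreover, $Q_\delta\cap\overline Q_\varepsilon=\emptyset$ iff $\delta=\varepsilon$. Let $T=\Delta\uplus\{*\}$, $V'=V_0\uplus T$ and $V=V'\uplus\{\ell\}$, numbered arbitrarily. For a letter $\delta$, a reader node $h$ and $L\subseteq\Delta$, define
\begin{align*}
\mathcal S(\delta)&=\{A\cup T\cup\{\ell\}: A\text{ is a row or }A=Q_\delta\},\\
\mathcal P(h)&=\{V'\}\cup\{B\cup\{t\}:B\text{ is a column},\ t\in T\}\cup\{\overline Q_\varepsilon\cup\{t\}:\varepsilon\in\Delta,\ t\in T\setminus h(\varepsilon)\},\\
\mathcal C(L)&=\{V'\}\cup\{\{v,t\}:v\in V_0,\ t\in T\}\cup\{\{t\}:t\in T\setminus L\}.
\end{align*}

\begin{definition}
Nodes $k$ of texts, $h$ of readers and $u$ of views are coded by the states
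\begin{align*}
\widehat k&=[V']+\sum_{k\to k'}r.\widehat{k'}+\sum_{A\in\mathcal S(\lambda(k))}r.([A]+r.\Omega),\\
\widehat h&=[\{\ell\}]+\sum_{h\to h'}r.\widehat{h'}+\sum_{B\in\mathcal P(h)}r.[B],\\
\widehat u&=[\emptyset]+\sum_{u\to u'}r.\widehat{u'}+r.D+\sum_{C\in\mathcal C(\lambda(u))}r.[C],
\end{align*}
where $\Omega=[\emptyset]+r.\Omega$, $\ D=[\{\ell\}]+r.D'+r.[\emptyset]$ and $D'=[\emptyset]+r.D'+r.[\emptyset]$. The code of a structure is the automaton whose initial states are the codes of its roots.
\end{definition}

Finite structures have finite codes, and countable structures have countable codes. The next lemma shows that the coding turns $\otimes$ into $\|$ and $\leq$ into $\preceq$.

\begin{lemma}\label{lem:code}
(1) $\widehat k\|\widehat h\preceq\widehat{(k,h)}\preceq\widehat k\|\widehat h$.

(2) For nodes of views, $\widehat u\preceq\widehat v$ iff $u\leq v$.
\end{lemma}

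\begin{proof}
(1) Let $\delta=\lambda(k)$. Up to bisimilarity, $\widehat k\|\widehat h$ has the $a$-transition of $[\emptyset]$. Since $\Omega\|\widehat{h'}\simeq D'$ for all $h'$, its $r$-successors are the states $\widehat{k'}\|\widehat{h'}$, the states $([A]+r.\Omega)\|\widehat{h'}\simeq D$, and the panels $[F]$ with $F$ in
\[
\mathcal F=\mathcal P(h)\cup\{A\cap B:A\in\mathcal S(\delta),\ B\in\mathcal P(h)\}.
\]
We have $\mathcal C(h(\delta))\subseteq\mathcal F$. Indeed, $\{v,t\}$ comes from the row and the column of $v$, and $\{t\}$ with $t\notin h(\delta)$ comes from $Q_\delta$ and $\overline Q_\delta$.

Every member of $\mathcal F$ is contained in $V'$. It also contains a member of $\mathcal C(h(\delta))$, and it suffices to check this for the sets $A\cap B$. The case $B=V'$ is clear. Otherwise $B=B_0\cup\{t\}$ with $B_0\subseteq V_0$, and $t\in A\cap B$. If $t\notin h(\delta)$, we are done. If $t\in h(\delta)$, then $B_0$ is a column or some $\overline Q_\varepsilon$ with $\varepsilon\neq\delta$. So $B_0$ meets $A$, and $A\cap B$ contains a set $\{v,t\}$.

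By Lemma \ref{lem:panel}, the panel successors of the two states therefore satisfy (forward) and (backward) in both directions. Both inequalities follow by coinduction.

(2) If $u\leq v$, then $\mathcal C(\lambda(v))\subseteq\mathcal C(\lambda(u))$, and all panel successors are below $[V']$. Hence $\widehat u\preceq\widehat v$ by coinduction.

For the converse, note that panels, $D$ and codes of view nodes are three mutually incomparable kinds of states. Panels do not enable the required event $r$, while the others do. We have $D\not\preceq\widehat v$ because $[\{\ell\}]\not\preceq[\emptyset]$. We have $\widehat u\not\preceq D$ because the successor $D$ of $\widehat u$ is below neither $D'$ nor $[\emptyset]$. So the pairs $(u,v)$ with $\widehat u\preceq\widehat v$ satisfy (forth) and (back). If $t\in\Delta\setminus\lambda(v)$, then (backward) for $[\{t\}]$ gives $\{t\}\in\mathcal C(\lambda(u))$. Hence $\lambda(u)\subseteq\lambda(v)$.
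\end{proof}

An arbitrary solution need not resemble a code. The specification $\widehat\top$ ensures, however, that it is dominated by one.

\begin{lemma}\label{lem:normal}
Let $H$ be a reader and $S\|\widehat H\cc\widehat\top$. There is a text $K$, whose nodes are states of $S$, such that $S\|\widehat H\cc\widehat{K\otimes H}$.
\end{lemma}

\begin{proof}
Write $y\to y'$ if $y\xrightarrow{r}y'$, the state $y'$ enables $r$, and $\ell\notin\lit(y')$. Let $K$ be the part of this graph reachable from the roots $Y_0$. Say that $y$ \emph{shows} $\delta$ if $\lit(y')\cap\overline Q_\delta=\emptyset$ for some $r$-successor $y'$ of $y$ in $S$. Label each node of $K$ with a letter that it shows, or arbitrarily if there is none.

Suppose $y\|\widehat h\preceq\widehat\top$, and let $y\xrightarrow{r}y'$ and $h\to h'$. The state $y'\|[V']$ does not enable $r$, so (forward) matches it with a panel. Hence $y'$ is intact. The state $q=y'\|\widehat{h'}$ is below $\widehat\top$, below $D$, or below a panel $[C]$ with $\ell\notin C$. Its $a$-transitions are those of $y'\|[\{\ell\}]$. Lemma \ref{lem:panel} leaves three cases.

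(a) If $y'$ does not enable $r$, then $q$ is below a panel. So $\ell\notin\lit(y')$ and $q\preceq[\emptyset]$.

(b) If $y'$ enables $r$ and $\ell\in\lit(y')$, then $q\not\preceq\widehat\top$, and so $q\preceq D$.

(c) If $y\to y'$, then $q\preceq\widehat\top$. The only alternative is $q\preceq D$, which gives $q\preceq D'$ because $\ell\notin\lit(y')$. But $D'\preceq\widehat\top$ by coinduction, using $D'\preceq D$ and $[\emptyset]\preceq[C]$.

Call $(y,h)$ \emph{active} if it is reachable from a pair of roots by simultaneous steps in $K$ and $H$. By (c), $y\|\widehat h\preceq\widehat\top$ for every active pair. Applying (backward) to $\widehat\top\xrightarrow{r}\widehat\top$ yields a successor that must be of type (c). Every node of $K$ occurs in an active pair, so every node has a successor, and $K$ is a text.

We prove $y\|\widehat h\preceq\widehat{(y,h)}$ for all active pairs by coinduction. The $a$-transitions are matched as in $\widehat\top$. The $r$-successors of $y\|\widehat h$ are covered by (a), by (b), by the active pairs $(y',h')$, and by $y'\|[B]\preceq[V']$. This gives (forward).

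For (backward), $\widehat{(y',h')}$ is matched by $y'\|\widehat{h'}$. The successors $D$ and $[C]$ with $C\in\mathcal C(\Delta)$ are matched because they are also successors of $\widehat\top$. There remain the panels $[\{t\}]$ with $t\in\Delta\setminus h(\delta)$, where $\delta=\lambda(y)$. If $y$ shows $\delta$ through $y'$, then $y'\|[\overline Q_\delta\cup\{t\}]\preceq[\{t\}]$.

Otherwise $y$ shows no letter. Since $[\{*\}]$ is a successor of $\widehat\top$, some $r$-successor $q$ of $y\|\widehat h$ is below $[\{*\}]$, and $q$ does not enable $r$. If $q$ is of type (a), it is below $[\{t\}]$. If not, $q=y'\|[B]$ with $B\in\mathcal P(h)$, and $\lit(y')$ is disjoint from $B\cap V_0$. As $y$ shows no letter, $B\cap V_0$ is not of the form $\overline Q_\varepsilon$, so it contains a column $B_0$. Then $y'\|[B_0\cup\{t\}]\preceq[\{t\}]$.
\end{proof}

\begin{theorem}\label{th:coding}
Let the events be mixed, $H$ a reader, $G=\widehat H$ and $R=\widehat\top$.

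(1) $\widehat K\in\SPR(G,R)$ for every text $K$.

(2) $\widehat K\|G\cc\widehat{K'}\|G$ iff $K\otimes H\leq K'\otimes H$.

(3) For each $S\in\SPR(G,R)$ there is a text $K$ with at most $|Y|$ nodes such that $S\|G\cc\widehat K\|G$.
\end{theorem}

\begin{proof}
Every state of $\widehat K$ reached by a trace in $r^*$ enables $r$ and $a$. After the first $a$, both automata are inside panels. So $\widehat K$ is admissible by Lemma \ref{lem:panel}. The remaining assertions follow from Lemmas \ref{lem:code} and \ref{lem:normal} and from $K\otimes H\leq\top$.
\end{proof}

\section{Undecidability of the Optimal Supervisor Problem}\label{sec:undec}

By Theorem \ref{th:coding}, every text is a solution, so incorrect computations cannot be forbidden. We shall make them suboptimal. Informally, the view of a text will behave like
\[
N_0\vee(P_1\wedge(N_1\vee(P_2\wedge(N_2\vee\cdots)))),
\]
where $N_t$ and $P_t$ are two readings of the $t$-th stored configuration. If configuration $t+1$ is not the successor of configuration $t$, the term that begins with $P_{t+1}$ is absorbed by $N_t$. The view therefore grows only as long as the computation is correct.

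Fix a deterministic Turing machine $M$ with a one-way infinite tape. On the inputs $0e$ and $1e$ it simulates the $e$-th Turing machine on the blank tape. If that machine halts, $M$ accepts $0e$ and rejects $1e$. We may assume that $M$ makes at least one step, never leaves the tape, and counts its steps, so that no configuration recurs before it halts. We also assume that it rejects with its head on the first cell, after erasing that cell.

Let $\Gamma$ consist of the tape symbols and the pairs of a state and a tape symbol, and put $\Delta=\Gamma\uplus\{\triangleright,\#,\circ\}$. A \emph{configuration} is a word $c=c(0)\cdots c(n+1)\in\triangleright\,\Gamma^n\#$ with $n\geq1$, listing the cells used so far. There are functions $\phi$ with values in $\Gamma$ and $\psi$ with values in $\{\#\}\cup\Gamma\#$ such that the next configuration is
\[
c^+=\triangleright\,\phi(w_1)\cdots\phi(w_n)\,\psi(c(n)),\qquad\text{where }w_i=c(i-1)c(i)c(i+1).
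\]
Here $c^+=c$ if $c$ is halting. Fix an input $I$, with initial configuration $c_0$, and put $c_{t+1}=c_t^+$. There is a letter $\dagger\in\Gamma$ such that $c_t$ is rejecting iff $c_t(1)=\dagger$.

Write $\langle L;u_1,\dots,u_m\rangle$ for a node with label $L$ and the listed successors. Besides $\top$, we use the following \emph{constant} nodes, where $L\subseteq\Delta$, $c$ is a configuration and $1\leq i\leq n$:
\begin{gather*}
\bot=\langle\emptyset;\bot\rangle,\qquad \mathsf O=\langle\emptyset;\mathsf O,\top\rangle,\qquad \mathsf J=\langle\Delta;\mathsf O,\top\rangle,\qquad \mathsf T_L=\langle L;\top\rangle,\\
\mathsf B=\langle\{\circ\};\mathsf B',\top\rangle,\qquad \mathsf B'=\langle\{\circ\};\mathsf T_{\{\circ\}},\bot\rangle,\\
\mathsf N^c_0=\langle\{\triangleright,\circ\};\mathsf N^c_1,\top\rangle,\qquad
\mathsf N^c_i=\langle\{c(i)\};\mathsf N^c_{i+1},\mathsf J,\top\rangle,\qquad
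\mathsf N^c_{n+1}=\langle\{\#\};\mathsf O,\top\rangle.
\end{gather*}
A constant node $h$ also serves as a reader node whose label is a constant function. Then $(k,h)\equiv h$ for all $k$, and we identify the two.

\begin{definition}\label{def:reader}
The reader $H_I$ consists of the nodes reachable from the root $\iota$ in the table below. The indices range over $\alpha\in\Gamma\cup\{\triangleright\}$, $\beta\in\Gamma$ and $\gamma,\gamma'\in\Gamma\cup\{\#\}$.
\[
\begin{array}{l|l|l}
h&h(\delta)&\text{successors}\\ \hline
\iota&\{\circ\}&\AND,\ \mathsf N_0^{c_0},\ \mathsf B,\ \bot\\
\OR&\{\circ\}&\AND,\ \mathsf n_0,\ \mathsf g,\ \mathsf g',\ \mathsf B,\ \mathsf T_\emptyset,\ \bot\\
\AND&\{\circ\}&\OR,\ \text{all }\mathsf p_\beta,\ \top\\ \hline
\mathsf n_0&\{\triangleright,\circ\}\text{ if }\delta=\triangleright,\text{ else }\emptyset&\mathsf n_1,\ \top\\
\mathsf n_1&\{\delta\}&\mathsf n_1,\ \mathsf n_2,\ \top\\
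\mathsf n_2&\{\#\}\text{ if }\delta=\#,\text{ else }\Delta&\mathsf O,\ \top\\ \hline
\mathsf p_\beta&\{\beta\}&\text{all }\mathsf p_{\triangleright\beta\gamma},\ \mathsf J,\ \top\\
\mathsf p_{\alpha\beta\gamma}&\Delta\text{ if }\alpha=\triangleright\neq\delta,\text{ else }\{\gamma\}&\mathsf d_{\phi(\alpha\beta\gamma)},\ \mathsf J,\ \top,\text{ and}\\
&&\text{all }\mathsf p_{\beta\gamma\gamma'}\text{ if }\gamma\neq\#,\ \ \mathsf q_{\psi(\beta)}\text{ if }\gamma=\#\\
\mathsf q_{\beta\#}&\emptyset&\mathsf d_\beta,\ \mathsf q_\#,\ \top\\
\mathsf q_\#&\emptyset&\mathsf d_\#,\ \top\\
\mathsf d_\gamma&\Delta\text{ if }\delta=\gamma,\text{ else }\emptyset&\mathsf O,\ \top\\ \hline
\mathsf g&\{\dagger\}\text{ if }\delta=\triangleright,\text{ else }\emptyset&\mathsf m\\
\mathsf g'&\{\dagger\}\text{ if }\delta=\triangleright,\text{ else }\emptyset&\mathsf T_{\Delta\setminus\{\dagger\}}\\
\mathsf m&\{\delta\}&\mathsf m
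\end{array}
\]
\end{definition}

The $\mathsf n$-nodes copy a configuration up to its end marker. The $\mathsf p$-nodes guess the previous configuration and display the guess, while the $\mathsf d$- and $\mathsf q$-nodes look for a letter that contradicts it. The last three rows matter only when $M$ rejects.

Call a node of a view \emph{capped} if every node reachable from it, itself included, has $\top$ as a successor. The nodes $\top,\mathsf O,\mathsf J,\mathsf N^c_i$ are capped. So is $(k,h)$ whenever $h$ is an $\mathsf n$-, $\mathsf p$-, $\mathsf q$- or $\mathsf d$-node. The following consequences of the definition of $\leq$ are used throughout.

\begin{observation}\label{obs:rules}
(1) $\bot\leq u\leq\top$ for all $u$, and $u\leq\mathsf T_L$ iff $\lambda(u)\subseteq L$.

(2) In checking $u\leq v$, (forth) holds if $\top$ is a successor of $v$, and (back) holds if $\bot$ is a successor of $u$.

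(3) If $v$ is capped, then $\mathsf O\leq v$, and $\langle L;\mathsf O,\top\rangle\leq v$ iff $L\subseteq\lambda(v)$.
\end{observation}

\begin{definition}
A node $k$ of a text \emph{spells} a word $s$ if every path of $|s|$ nodes starting at $k$ is labeled by $s$. A node \emph{stores} a configuration $c$ if it has a successor labeled $\triangleright$ and every such successor spells $c$.
\end{definition}

A node stores at most one configuration, since no configuration is a proper prefix of another. The next lemma says that the two readings depend only on the configuration, and not on what follows its end marker.

\begin{lemma}\label{lem:read}
(1) If $k$ spells the configuration $c$, then $(k,\mathsf n_0)\equiv\mathsf N_0^c$.

(2) If $y$ and $y'$, possibly in different texts, both store $c$, then $(y,\mathsf p_\beta)\equiv(y',\mathsf p_\beta)$ for all $\beta$.
\end{lemma}

\begin{proof}
(1) It suffices to show, for $i=n,\dots,1$, that $(k,\mathsf n_1)\equiv\mathsf N_i^c$ whenever $k$ spells $c(i)\cdots c(n+1)$. The labels agree. Let $k^+$ range over the successors of $k$. If $i=n$, then $(k^+,\mathsf n_2)\equiv\mathsf N^c_{n+1}$, so both nodes have the successors $\mathsf N^c_{n+1}$ and $\top$. Their other successors, $(k^+,\mathsf n_1)$ and $\mathsf J$, lie between these two by Observation \ref{obs:rules}(3). If $i<n$, then $(k^+,\mathsf n_2)\equiv\mathsf J$, and $(k^+,\mathsf n_1)\equiv\mathsf N^c_{i+1}$ by induction.

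(2) We first show, for $i=n,\dots,0$, that $(k,h)\leq(k',h)$ whenever $k$ and $k'$ spell $c(i)\cdots c(n+1)$ and $h$ is some $\mathsf p_{\alpha\beta\gamma}$ or a $\mathsf q$-node. Only (back) needs proof. The constant successors agree. So do those involving a $\mathsf d$-node, since all successors of $k$ and $k'$ have the label $c(i+1)$. If $i<n$, the others are matched by induction. Let $i=n$. If $h=\mathsf q_\#$, there are no others. Otherwise $h$ has a successor $\mathsf d_\eta$ with $\eta\neq\#$. For a successor $k^+$ of $k$, the node $(k^+,\mathsf d_\eta)\equiv\mathsf O$ is then below every successor of $(k',h)$.

Now consider a successor $(k',\mathsf p_{\triangleright\beta\gamma})$ of $(y',\mathsf p_\beta)$. If $\lambda(k')=\triangleright$, the case $i=0$ matches it, using a successor of $y$ labeled $\triangleright$. Otherwise its label is $\Delta$, and it is above $\mathsf J$. So $(y,\mathsf p_\beta)\leq(y',\mathsf p_\beta)$, and the converse is symmetric.
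\end{proof}

The absorption of errors is made precise as follows.

\begin{lemma}\label{lem:absorb}
Let $x$ be a node of a text and $c$ a configuration. Then $(x,\AND)$ is below at least one of $\mathsf B$ and $\mathsf N_0^c$ iff some successor of $x$ does not store $c^+$.
\end{lemma}

\begin{proof}
We have $(x,\AND)\leq\mathsf B$ iff some successor of $(x,\AND)$ is below $\mathsf B'$. In view of the labels, this successor must be some $(y,\OR)$. Further, $(y,\OR)\leq\mathsf B'$ iff all successors of $(y,\OR)$ have labels contained in $\{\circ\}$. Hence $(x,\AND)\leq\mathsf B$ iff some successor $y$ of $x$ has no successor labeled $\triangleright$.

For the other inequality, write $\mathsf N_i$ for $\mathsf N_i^c$ and put $\mathsf N_{n+2}=\mathsf O$. By Observation \ref{obs:rules}(3), $(k,\mathsf d_\gamma)\leq\mathsf N_i$ iff $\lambda(k)\neq\gamma$, for every $i$. A node is below $\mathsf O$ iff its label is empty and one of its successors is below $\mathsf O$. It follows that $(k,\mathsf q_s)\leq\mathsf O$ iff some successor of $k$ does not spell $s$. Put $s_i=\phi(w_i)\cdots\phi(w_n)\psi(c(n))$.

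\smallskip
\textbf{Claim} Let $1\leq i\leq n$, and let $k$ be a node, labeled $\triangleright$ if $i=1$. Then $(k,\mathsf p_{w_i})\leq\mathsf N_{i+1}$ iff some successor of $k$ does not spell $s_i$.
\smallskip

Both nodes have the label $\{c(i+1)\}$, and the first has the successors $\mathsf J$ and $\top$. So the inequality holds iff some successor of the first is below $\mathsf N_{i+2}$. For each successor $k'$ of $k$, the labels leave two candidates. One is $(k',\mathsf d_{\phi(w_i)})$, which qualifies iff $\lambda(k')$ is not the first letter of $s_i$. The other is $(k',\mathsf q_{\psi(c(n))})$ if $i=n$, and $(k',\mathsf p_{w_{i+1}})$ if $i<n$. By the remark on $\mathsf q$-nodes, or by downward induction on $i$, it qualifies iff some successor of $k'$ does not spell the rest of $s_i$. This proves the claim.

Comparing labels again, $(x,\AND)\leq\mathsf N_0$ iff $(y,\mathsf p_{c(1)})\leq\mathsf N_1$ for some successor $y$ of $x$. The latter holds iff $(k,\mathsf p_{w_1})\leq\mathsf N_2$ for some successor $k$ of $y$ labeled $\triangleright$. By the claim, this says that $k$ does not spell $\triangleright s_1=c^+$. Together with the first paragraph, this covers both ways in which $y$ can fail to store $c^+$.
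\end{proof}

\begin{definition}
Let $1\leq j\leq\omega$. A \emph{comb of height $j$} is a text with one root $y_0$ and nodes $x_t,y_{t+1}$ for $0\leq t<j$, not necessarily distinct, such that $x_t$ is a successor of $y_t$, the only successor of $x_t$ is $y_{t+1}$, and $y_{t+1}$ stores $c_{t+1}$. For $t\geq1$, let $k_t$ denote a successor of $y_t$ labeled $\triangleright$.
\end{definition}

The \emph{standard} comb has a path $y_0x_0y_1x_1\cdots$ of distinct nodes labeled $\circ$. To each $y_t$ with $t\geq1$ is attached a path labeled $c_t$, with a loop at its last node. This comb is countable, and finite if $j$ is finite. The next two lemmas show that combs dominate other texts, and that a text dominating a comb must contain its computation.

\begin{lemma}\label{lem:upper}
Suppose that $M$ does not reject $I$. Let $K^*$ be a comb of height $j$ and $K$ a text. If $j$ is finite, assume that no node of $K$ stores $c_j$. Then $K\otimes H_I\leq K^*\otimes H_I$.
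\end{lemma}

\begin{proof}
We prove the following inequalities simultaneously by coinduction, for nodes $x,y$ of $K$:

(a) $(y,\iota)\leq(y_0,\iota)$;

(b) $(y,\OR)\leq(y_t,\OR)$ if $1\leq t<j$ and $y$ stores $c_t$;

(c) $(x,\AND)\leq(x_t,\AND)$ if $t+1<j$ and all successors of $x$ store $c_{t+1}$.

\noindent The labels agree in each case. In (a), put $t=0$. In (a) and (b) only (forth) needs proof, and the constant successors match themselves. Consider a successor $(x,\AND)$. If all successors of $x$ store $c_{t+1}$, then $t+1<j$ by the assumption on $K$, and (c) applies. Otherwise $(x,\AND)$ is below $\mathsf B$ or $\mathsf N_0^{c_t}$ by Lemma \ref{lem:absorb}. Up to $\equiv$, both are successors of the right-hand node; for $t\geq1$ this uses Lemma \ref{lem:read}(1).

In (b) there remain $(k,\mathsf n_0)$, $(k,\mathsf g)$ and $(k,\mathsf g')$, for the successors $k$ of $y$. If $\lambda(k)\neq\triangleright$, all three are below $\mathsf T_\emptyset$. Otherwise $k$ spells $c_t$, so $(k,\mathsf n_0)\equiv(k_t,\mathsf n_0)$. The other two are then below $(k_t,\mathsf g')$, because $c_t(1)\neq\dagger$.

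In (c) only (back) needs proof. Choose a successor $y$ of $x$. Then $(y_{t+1},\OR)$ is matched by $(y,\OR)$ through (b), and $(y_{t+1},\mathsf p_\beta)$ is matched by $(y,\mathsf p_\beta)$ through Lemma \ref{lem:read}(2).
\end{proof}

\begin{lemma}\label{lem:lower}
Let $K^*$ be a comb of height $j$ and $K$ a text with $K^*\otimes H_I\leq K\otimes H_I$. For every finite $t$ with $1\leq t\leq j$, some node $y$ of $K$ stores $c_t$ and satisfies $(y_t,\OR)\leq(y,\OR)$.
\end{lemma}

\begin{proof}
Put $h_0=\iota$ and $h_t=\OR$ for $t\geq1$. Suppose that $t<j$, that $(y_t,h_t)\leq(y,h_t)$, and that $y$ stores $c_t$ if $t\geq1$. For $t=0$ a root of $K$ has these properties. We find such a node for $t+1$.

By (forth), $(x_t,\AND)\leq v$ for some successor $v$ of $(y,h_t)$, and $\circ\in\lambda(v)$. By Definition \ref{def:reader} and Lemma \ref{lem:read}(1), either $v\equiv\mathsf B$, or $v\equiv\mathsf N_0^{c_t}$, or $v=(x,\AND)$ for some $x$. By Lemma \ref{lem:absorb}, $(x_t,\AND)$ is below neither $\mathsf B$ nor $\mathsf N_0^{c_t}$, and so neither is $v$. Hence $v=(x,\AND)$ and, by the same lemma, all successors of $x$ store $c_{t+1}$. Let $y'$ be one of them. By (back), some successor of $(x_t,\AND)$ is below $(y',\OR)$. The only one whose label is contained in $\{\circ\}$ is $(y_{t+1},\OR)$.
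\end{proof}

We can now state the main result. The three possible outcomes of the computation give three different answers to the problem.

\begin{theorem}\label{th:main}
Let the events be mixed. There are a finite specification $R$ and finite plants $G_I$, computable from the input $I$, such that each $(G_I,R)$ is solvable and the following hold.

(1) If $M$ accepts $I$ in $\tau$ steps, there is a finite optimal supervisor, and every optimal supervisor has at least $\tau$ states.

(2) If $M$ does not halt on $I$, there is a countable optimal supervisor, but every finite solution is improved by another finite solution.

(3) If $M$ rejects $I$, there is no optimal supervisor of any cardinality.
\end{theorem}

\begin{proof}
Take $R=\widehat\top$, which depends only on $\Delta$ and the events, and $G_I=\widehat{H_I}$. Solvability is Theorem \ref{th:coding}(1). In cases (1) and (2), Theorem \ref{th:coding} and Lemma \ref{lem:upper} show that the code of any comb of height $\omega$ is optimal. Conversely, if $S$ is optimal, Theorem \ref{th:coding} provides a text $K$ with at most $|Y|$ nodes such that
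\begin{equation}\label{eq:greatest}
K'\otimes H_I\leq K\otimes H_I\quad\text{for every text }K'.
\end{equation}

(1) Here $c_t=c_\tau$ for $t\geq\tau$. Add to the standard comb of height $\tau$ a node $x_\tau$, labeled $\circ$, with edges $y_\tau\to x_\tau\to y_\tau$. This is a finite comb of height $\omega$. By Lemma \ref{lem:lower}, a text satisfying \eqref{eq:greatest} has nodes storing the distinct configurations $c_1,\dots,c_\tau$. So it has at least $\tau$ nodes.

(2) The standard comb of height $\omega$ gives a countable optimal supervisor. Let $S$ be a finite solution, and let $K$ be a finite text with $S\|G_I\cc\widehat K\|G_I$. The configurations are all distinct, so some $c_j$ with $j\geq1$ is not stored in $K$. Let $K^*$ be the standard comb of height $j$. Lemma \ref{lem:upper} gives $S\|G_I\cc\widehat{K^*}\|G_I$. The converse would imply $K^*\otimes H_I\leq K\otimes H_I$, contradicting Lemma \ref{lem:lower}.

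(3) Let $M$ reject in $\tau$ steps, and suppose that $K$ satisfies \eqref{eq:greatest}. Regard ordinals as nodes of texts. The ordinal $0$ has the label $\#$ and a loop. Every other ordinal has the label $\circ$, and its successors are the smaller ordinals. As is well known, no label-preserving bisimulation relates ordinals $\mu<\nu$. Indeed, take such a pair with $\mu$ least. The labels give $\mu>0$, and the successor $\mu$ of $\nu$ is then bisimilar to an ordinal below $\mu$, contradicting minimality.

Given an ordinal $\nu$, take the standard comb of height $\tau$ and replace the loop at the end of $c_\tau$ by an edge to $\nu$. By Lemma \ref{lem:lower}, $(y_\tau,\OR)\leq(y,\OR)$ for some node $y$ of $K$. The successor $(k_\tau,\mathsf g)$ has the label $\{\dagger\}$, so it is below some $(k,\mathsf g)$ or $(k,\mathsf g')$. The latter is impossible because $c_\tau(1)=\dagger$. Applying (forth) along the path that spells $c_\tau$, we obtain a node $k^\nu$ of $K$ with $(\nu,\mathsf m)\leq(k^\nu,\mathsf m)$. The labels produced by $\mathsf m$ are singletons, so $\leq$ on such pairs is a label-preserving bisimulation. Thus $\nu$ is bisimilar to $k^\nu$, and distinct ordinals need distinct nodes. This is impossible, since the nodes of $K$ form a set.
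\end{proof}

All plants, specifications and supervisors constructed in this proof have one initial state. The theorem therefore also holds under that convention. Case (3) is consistent with Observation \ref{obs}: every set of solutions has an upper bound, but no set of solutions is cofinal.

\begin{corollary}\label{cor}
Fix any $\Sigma$, $\Sigma_c$ and $\Sigma_r$, and consider finite plants and specifications. If the events are not mixed, every solvable instance has an optimal supervisor with at most $2^{|X||Z|}$ states. If they are mixed, the following hold, even for one fixed specification.

(1) The existence of a finite optimal supervisor is $\Sigma^0_1$-complete.

(2) The existence of an optimal supervisor is $\Pi^0_1$-hard.

(3) The existence of a finite solution that cannot be improved is undecidable.

(4) No computable function of the instance bounds the size of a least finite optimal supervisor whenever one exists.
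\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{th:positive}(1). By Theorem \ref{th:main}, the $e$-th machine halts iff $(G_{0e},R)$ has a finite optimal supervisor, iff it has a finite solution that cannot be improved. The same machine fails to halt iff $(G_{1e},R)$ has an optimal supervisor. Membership in $\Sigma^0_1$ follows by enumerating finite supervisors and applying Proposition \ref{prop:verify}. A computable bound would turn this enumeration into a decision procedure.
\end{proof}

\section{Relations to Other Control Problems}\label{sec:relations}

Similarity control and, for specifications with one initial state, bisimilarity control are the cases $\Sigma_r=\emptyset$ and $\Sigma_r=\Sigma$. Corollary \ref{cor} shows that, once some event is controllable, these are the only choices of $\Sigma_r$ for which optimal synthesis always succeeds. The results of \cite{Req} are unaffected. For each $(G_I,R)$, the finite supervisor $\mathcal A$ is greatest with respect to simulation. Every optimal supervisor yields a system simulation equivalent to $\mathcal A\|G_I$, so the difficulty lies within one simulation equivalence class.

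Baeten, van Beek, Luttik, Markovski and Rooda \cite{Baeten} use the preorder $\preceq$, under the name partial bisimulation, to express controllability. They characterize the existence of deterministic supervisors and also define maximal permissiveness in their setting. Van Hulst, Reniers and Fokkink \cite{Hulst} synthesize maximally permissive systems for a fragment of modal logic, using partial bisimulation for controllability and simulation for permissiveness. In those works the events matched in both directions are the uncontrollable ones. For the nondeterministic supervisors considered here, Theorem \ref{th:main} includes this choice $\Sigma_r=\Sigma_{uc}$, provided that both $\Sigma_c$ and $\Sigma_{uc}$ are nonempty.

Under partial observation and language inclusion, a greatest supervisor may fail to exist, and one looks for a locally maximal one. Yin and Lafortune \cite{YL} show how to test a supervisor for this property and how to enlarge it otherwise. In Theorem \ref{th:main}(2) observation is full and a greatest supervisor exists, yet repeated enlargement of finite supervisors can never stop.

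Quotient constructions for modal specifications \cite{Benes,LX} describe all solutions of a process constraint by one finite disjunctive specification, much as $\varphi_R$ does in Proposition \ref{prop:verify}. Such a description need not itself be a supervisor. Aceto et al.\ \cite{Aceto} represent recursion-free covariant-contravariant formulae by finite sets of processes, after splitting each event matched in both directions into two events. Our question concerns a greatest element among the systems $S\|G$ that supervisors actually produce.

Two ingredients of Section \ref{sec:undec} have precedents. Comparing separately produced copies of consecutive configurations goes back at least to the undecidability of distributed synthesis \cite{PR}. Letting the matching player of a behavioral game exhibit an error is in the spirit of Defender's forcing \cite{JS}. Those arguments make solvability or equivalence undecidable. Here solvability and the comparison of finite systems are decidable, and the computation is enforced only by optimality.

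\section{Conclusion}\label{sec:conclusion}

We have determined for which classifications of the events a solvable finite instance always has a finite supervisor that is greatest in covariant-contravariant simulation. In every remaining case the existence of such a supervisor is undecidable. The determinism conditions of Theorem \ref{th:positive} restore it, and acyclicity does so at a non-elementary cost.

For optimal supervisors of unrestricted cardinality we have proved only $\Pi^0_1$-hardness, and the exact degree of that problem is left open. It would also be useful to know which weaker restrictions on nondeterminism make the problem decidable.

\end{document}
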